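# Euclidean $k$-Clustering with Large Powers: the LP Gap with $(1+o(1))k$ Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-clustering one opens $k$ facilities from a given finite set, and every client pays the $p$-th power of its distance to the nearest open one. The iterative randomized rounding of Byrka et al. loses a factor $\frac{3^p+1}{2}$ against the standard LP. Its best known Euclidean analysis gives $\frac{3^p+2}{3}$ for $p\ge2$. We study how much more Euclidean geometry can give as $p\to\infty$.

Every rounding of this LP loses a factor of at least
$$(\kappa-o(1))\,\frac{3^p}{\sqrt p},\qquad \kappa=\frac1\pi\sqrt{\frac{3}{8e}}\approx0.118,$$
on unions of regular polygons in the plane. This holds even if it opens $k$ facilities only in expectation, or opens $(1+o(p^{-1/2}))k$ of them. Our main result is that the bound is tight, including the constant and in every dimension, once $\lceil(1+\frac{\ln^3p}{p})k\rceil$ facilities are allowed. The constant comes from Fenchel's theorem on the total curvature of closed curves. We do not prove tightness without the extra facilities.

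We also show that iterative rounding can lose a factor arbitrarily close to $\frac{3^p+3}{4}$ on a line. Finally, with $(1+\varepsilon)k$ facilities for a small constant $\varepsilon$, the best polynomial-time ratio lies between $\Omega(7^{p/2})$ and $O((1+\sqrt3)^p)$, assuming $\mathrm P\ne\mathrm{NP}$.

## 1 Introduction

An instance of $k$-clustering consists of clients $C$, candidate facilities $F$, a metric $d$, an integer $k$ and a power $p\ge1$. A solution is a set $W\subseteq F$ of at most $k$ facilities, and its cost is $\sum_{j\in C}d^p(j,W)$. The cases $p=1$ and $p=2$ are $k$-median and $k$-means. As $p$ grows, the objective moves towards the maximum distance, which is the objective of $k$-supplier. In this paper $C$ and $F$ are explicit finite sets in a Euclidean space of arbitrary dimension.

The guarantees of LP rounding grow like $3^p$, because a client whose fractional facilities are all closed is rerouted along three edges. In Euclidean space such a detour triples the distance only when the three edges are collinear. We determine how much this restriction is worth.

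### 1.1 Previous results

A rounding is *Lagrangian multiplier preserving* (LMP) if it opens at most $k$ facilities in expectation.

**General metrics.** Byrka, Guo, Hu, Li, Wan and Wang [1] gave an LMP rounding with factor $\frac{3^p+1}{2}$. They also converted it into one that opens $k+O(1)$ facilities. Coverage instances give a lower bound of $1+\frac{3^p-1}{e}$ [4, 5], which a recent preprint [6] matches for $p=1$. The gap of these instances remains $\Theta(3^p)$ when $(1+o(1))k$ facilities are allowed.

**Euclidean space.** For $p=2$, the LMP factor in [1] is $\frac{11}{3}$, and dual fitting gives $3+\ln2$ [3]. The follow-up paper [2] obtains a $(\frac{3^p+2}{3}+\varepsilon)$-approximation for every $p\ge2$. Thus Euclidean geometry was known to save a constant factor. For Euclidean hardness results and integrality gaps with $p\in\{1,2\}$, see [7].

### 1.2 Our results

Let $G_p(\varepsilon)$ be the supremum, over Euclidean instances, of the optimal cost with $\lceil(1+\varepsilon)k\rceil$ facilities divided by the LP value with $k$ facilities.

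**Theorem 1.1.** *Let $p\to\infty$ and $\varepsilon=\varepsilon(p)\to0$.*

*(a) If $\frac{\ln^3p}{p}\le\varepsilon=o(p^{-1/2})$, then $G_p(\varepsilon)=(\kappa+o(1))\,3^p/\sqrt p$.*

*(b) If $\varepsilon^2p/\ln p\to\infty$, then $G_p(\varepsilon)=\big(3-(\pi^2+o(1))\varepsilon^2\big)^p$.*

In both regimes the Euclidean gap is smaller than the general one by an unbounded factor. The lower bounds come from the following statement, which also covers LMP roundings and roundings with $k+O(1)$ facilities.

**Theorem 1.2.** *Fix $p\ge1$, an odd $n\ge3$ and $0\le\varepsilon<1/n$. There are planar instances with arbitrarily large $k$ on which every random solution with at most $(1+\varepsilon)k+O(1)$ facilities in expectation has expected cost at least*
$$1+\frac12\Big(\frac1n-\varepsilon-O(1/k)\Big)\Big(\big(1+2\cos\tfrac\pi n\big)^p-1\Big)$$
*times the LP value.*

Most of the paper shows that no Euclidean instance is asymptotically worse.

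**Theorem 1.3.** *Let $\frac{\ln^3p}{p}\le\varepsilon=o(1)$. For all large $p$, a deterministic polynomial-time algorithm rounds any LP solution of a Euclidean instance to at most $\lceil(1+\varepsilon)k\rceil$ facilities. It loses a factor of at most $\Gamma+3^pe^{-4\varepsilon^2p}/p$, where*
$$\Gamma=\max_{1\le n\le(1+o(1))/\varepsilon}\ \frac{(1+o(1))\,3^p}{2n}\exp\Big(-(1-o(1))\frac{\pi^2p}{3n^2}\Big).$$

The algorithm of [1] does not reach this bound.

**Proposition 1.4.** *For every $p\ge1$, there are optimal LP solutions on the real line on which the LMP algorithm of [1] loses a factor arbitrarily close to $\frac{3^p+3}{4}$. In particular, its guarantee of $\frac{11}3$ for Euclidean $k$-means cannot be lowered below $3$.*

With a few extra facilities, algorithms that go beyond the standard LP can lower the base of the exponent, but only by a limited amount.

**Theorem 1.5.** *Fix $p\ge1$ and consider Euclidean instances.*

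*(a) For every $\varepsilon\in(0,1]$, one can find in polynomial time at most $(1+\varepsilon)k$ facilities of cost at most $\frac5\varepsilon(1+\sqrt3)^p$ times the optimum with $k$ facilities.*

*(b) For an absolute constant $\varepsilon_0>0$, it is NP-hard to achieve the ratio $1+\frac{\varepsilon_0}{4}(7^{p/2}-1)$, even with $(1+\varepsilon_0)k$ facilities.*

Our upper bounds need the extra facilities and give no improvement for $p\in\{1,2\}$. For LMP roundings, the best factor remains between $(\kappa-o(1))3^p/\sqrt p$ and $\frac{3^p+2}{3}$.

### 1.3 Further related work

The closest earlier work concerns Euclidean $k$-supplier. Its hardness of $\sqrt7$ is due to Feder and Greene [8]. Nagarajan, Schieber and Shachnai [9] gave a $(1+\sqrt3)$-approximation based on edge covers, which Lee, Nagarajan and Wang [10] extended to unequal radii and to outliers. Theorem 1.5 adapts these ideas to sums of powers.

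Polygons with alternating clients and facilities are known gap examples for $k$-supplier relaxations (see [10]), so we claim no novelty for the shape in Theorem 1.2. Our contribution is that this shape is extremal. The truncation in Section 4.1 is the filtering of Lin and Vitter [11].

### 1.4 Overview of the techniques

**Following the harmed clients.** Suppose we open one fractional facility of a client and discard that client's unit of opening. Among clients of similar radius, this harms only those on the directly opposite side. We repair the harm by opening another facility further along the same line, and continue. If the chain stops, meets itself favourably or becomes long, the repair costs almost nothing. The only obstruction is a chain that closes into a nearly smooth odd cycle, which we call a *ring*.

**Breaking a ring.** A ring of length $n$ is either rounded up or broken at one position. A long ring offers many positions. A short ring must bend sharply, and bending shortens the detour. These effects balance at $n\approx\pi\sqrt{2p/3}$.

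Many clients, with different fractional assignments, may sit near each position. To control all of them, we sweep the ring once in each direction and always follow the worst client. A telescoping potential bounds each sweep, and the geometric mean of the two bounds gives the exact constant.

## 2 Preliminaries

The standard relaxation is
$$\min\ \sum_{i,j}|i-j|^p\,x_{ij}\quad\text{s.t.}\quad\sum_iy_i\le k,\qquad\sum_ix_{ij}=1\ \ \forall j,\qquad0\le x_{ij}\le y_i\ \ \forall i,j.$$
We write $y(U)=\sum_{i\in U}y_i$. The symbol $o(1)$ denotes a number or vector whose size is bounded by a function of $p$ that tends to zero. This bound never depends on the instance, the dimension or an index.

We use three geometric facts.

**Lemma 2.1.** *Let $\eta>0$ be small. Let vectors $a,b,c$ have lengths $\alpha,\beta,\gamma\le1+\eta$ and directions $\hat a,\hat b,\hat c$, and suppose $|a+b+c|\ge3-\eta$. Then the lengths are $1\pm O(\eta)$, and the vectors differ pairwise by $O(\sqrt\eta)$. If the lengths differ pairwise by at most $v$, then*
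$$|a+b+c|\le3(\alpha\beta\gamma)^{1/3}\exp\Big(O(v^2)-(1-O(\eta))\frac{|\hat a-\hat c|^2}{12}\Big).$$

*Proof.* Each length is at least $1-3\eta$, and
$$|a+b+c|^2=(\alpha+\beta+\gamma)^2-\alpha\beta|\hat a-\hat b|^2-\beta\gamma|\hat b-\hat c|^2-\alpha\gamma|\hat a-\hat c|^2.$$
This gives the first assertion. For the second, use $|\hat a-\hat b|^2+|\hat b-\hat c|^2\ge\frac12|\hat a-\hat c|^2$ and $\alpha+\beta+\gamma\le3(\alpha\beta\gamma)^{1/3}e^{O(v^2)}$. ∎

**Lemma 2.2.** *Let $e$ be a unit vector. Every point $z$ is within $\sqrt{|z|^2+3}$ of the set $\{-e,3e\}$, and also of the set $\{-e,e\}$.*

*Proof.* We have $\frac34|z+e|^2+\frac14|z-3e|^2=|z|^2+3$ and $\frac12|z+e|^2+\frac12|z-e|^2=|z|^2+1$. ∎

The third fact is a robust form of Fenchel's theorem. The argument follows Horn [12].

**Lemma 2.3.** *Let $e_1,\dots,e_n$ be unit vectors, and let $\ell$ be the sum of the angles between cyclically consecutive ones. If $\ell<2\pi$, then $|\frac1n\sum_te_t|\ge\cos^2(\ell/4)$.*

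*Proof.* Join the vectors into a closed spherical curve of length $\ell$. Let $P,Q$ divide it into two halves of equal length. The angles $\phi,\psi$ from $e_t$ to $P,Q$ satisfy $\phi+\psi\le\ell/2$. Therefore
$$\langle e_t,P+Q\rangle=2\cos\tfrac{\phi+\psi}2\cos\tfrac{\phi-\psi}2\ge2\cos^2(\ell/4).$$
Average over $t$ and use $|P+Q|\le2$. ∎

**Organization.** Section 3 gives the examples. Sections 4 and 5 prove Theorem 1.3 and complete Theorem 1.1. Appendix A proves Theorem 1.5.

## 3 Lower bounds in the plane and on the line

*Proof of Theorem 1.2.* Take $2M$ far-apart regular $2n$-gons with unit sides. Make their vertices alternately clients and facilities, and set $k=nM$. Opening every facility to extent $\frac12$ gives LP value $2nM$.

A client with no open neighbour on its polygon is at distance at least
$$\frac{\sin(3\pi/2n)}{\sin(\pi/2n)}=1+2\cos\frac\pi n$$
from every open facility. A polygon with $z$ open facilities has at least $\max\{n-2z,0\}$ such clients. Since $n$ is odd, this is at least $\frac{n+1}2-z$. So a solution $W$ has at least $(n+1)M-|W|$ such clients. Take expectations and divide by $2nM$. ∎

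*Proof of the lower bounds in Theorem 1.1.* We let $k\to\infty$ in Theorem 1.2 and use $1+2\cos\frac\pi n=3\exp(-\frac{\pi^2}{3n^2}+O(n^{-4}))$.

For (a), take an odd $n=\pi\sqrt{2p/3}+O(1)$. The bound becomes $(1-o(1))3^pe^{-1/2}/(2n)=(\kappa-o(1))3^p/\sqrt p$.

For (b), take an odd $n\in[\frac1\varepsilon-3,\frac1\varepsilon-1]$. Then $\frac1n-\varepsilon\ge\varepsilon^2=e^{-o(\varepsilon^2p)}$, and the claim follows. ∎

*Proof of Proposition 1.4.* In the algorithm of [1], every facility lists its nearest unit of opening. The algorithm repeatedly picks a facility with probability proportional to its opening and opens it. Every other facility that lists all of the picked facility's opening is closed.

Let $k=2$ and let $\sigma>0$ be small. Place one client at $0$, and place facilities with opening $\frac12$ at $\pm1$ and $\pm(3-\sigma)$. This solution has cost $1$ and is optimal, although it is not an extreme point.

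The two facilities on each side list exactly themselves and each other. So the algorithm opens one facility on each side, uniformly and independently. The expected cost is $\frac34+\frac14(3-\sigma)^p$. ∎

## 4 Rounding with $\lceil(1+\varepsilon)k\rceil$ open facilities

Assume the hypothesis of Theorem 1.3 and define
$$1+\varepsilon_1=(1+\varepsilon)\Big(1-\frac1p\Big),\qquad\delta=12\varepsilon^2+\frac{6\ln p}p,\qquad L=2\Big\lceil\frac1{\varepsilon_1}\Big\rceil,\qquad\xi=2(L+3)\delta.$$
Then $\varepsilon_1=(1-o(1))\varepsilon\ge1/p$, $\ \xi=o(1)$, and $(1+\delta)^{L+3}\le1+\xi$.

### 4.1 Truncating the LP solution

Let $\mathrm{cost}(j)$ be the LP cost of client $j$, extended additively to sets. Define the *radius* $r_j=(p\cdot\mathrm{cost}(j))^{1/p}$. By Markov's inequality, at most a $1/p$ fraction of $j$ is assigned beyond distance $r_j$.

Condition each assignment on distance at most $r_j$, and divide $y$ by $1-1/p$. No client's cost increases. Then split facilities into co-located copies so that $x_{ij}\in\{0,y_i\}$. Now $y(F)\le k/(1-1/p)$, and the support $F_j$ of each client satisfies
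$$y(F_j)=1,\qquad|i-j|\le r_j\ \ \forall i\in F_j,\qquad\sum_{i\in F_j}y_i|i-j|^p\le\mathrm{cost}(j).$$

We write $F(R)=\bigcup_{j\in R}F_j$, and say that $j$ *meets* $U$ if $F_j\cap U\ne\emptyset$. A set $W$ serves $j$ *cheaply* if $d(j,W)\le(3-\delta)r_j$. In that case
$$d^p(j,W)\le\frac{3^pe^{-4\varepsilon^2p}}{p}\,\mathrm{cost}(j).\tag{1}$$

### 4.2 One round of the algorithm

The algorithm starts with $R=C$. It applies the following lemma, removes $D$ from $R$, and repeats.

**Lemma 4.1.** *Given a nonempty $R\subseteq C$, one can find a set $U\subseteq F(R)$, a nonempty $D\subseteq R$ containing every client of $R$ that meets $U$, and a set $W$ serving all of $D$ cheaply, such that one of the following holds.*

*(i) $|W|\le(1+\varepsilon_1)y(U)$.*

*(ii) $q:=|W|-y(U)$ lies in $[0,1]$, and there is $W'\subset W$ with $|W'|=|W|-1$ and $qH\le\Gamma\cdot\mathrm{cost}(D)$. Here $H$ is the total cost under $W'$ of the clients of $D$ that $W'$ does not serve cheaply.*

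We call an outcome of type (i) a *free step*. If some $j\in R$ has $r_j=0$, then $U=F_j$ and any one facility of $F_j$ give a free step. So we rescale to make the smallest radius in $R$ equal to $1$.

Until the end of Section 5.3, all clients belong to $R$, and **we assume that there is no free step**. Each use of this assumption exhibits a specific candidate step. The algorithm tests these candidates and takes one if it is free, so the proof runs in polynomial time.

### 4.3 Victims

Let $w\in F_j$. A *victim* of $(j,w)$ is a client that meets $F_j$ and is not served cheaply by $\{w\}$. Every pair $(j,w)$ has a victim, since otherwise $U=F_j$ and $W=\{w\}$ give a free step.

**Claim 4.2.** *Let $r_j\le1+\xi$, let $j'$ be a victim of $(j,w)$, and let $u\in F_j\cap F_{j'}$. Then $r_{j'}\le(1+\delta)r_j$. The vectors $j-w$, $u-j$ and $j'-u$ have lengths $1\pm O(\xi)$ and differ pairwise by $O(\sqrt\xi)$. In particular, $j'=w+3(j-w)+O(\sqrt\xi)$.*

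*Proof.* We have $(3-\delta)r_{j'}<|j'-w|\le r_{j'}+2r_j$, which bounds $r_{j'}$. Since $r_{j'}\ge1$, Lemma 2.1 applies with $\eta=O(\xi)$. ∎

**Claim 4.3.** *Let $z_1,\dots,z_\ell$ be clients of radius at most $1+\xi$ with pairwise disjoint supports, and let $w_i\in F_{z_i}$. Let $W$ contain all the $w_i$ and have $|W|\le(1+\varepsilon_1)\ell$. Then some point $w_i+3(z_i-w_i)$ is at distance more than $3-\xi^{1/3}$ from $W$.*

*Proof.* Suppose not. By Claim 4.2, every victim of a pair $(z_i,w_i)$ is within $3-\xi^{1/3}+O(\sqrt\xi)\le3-\delta$ of $W$. Then $U=\bigcup_iF_{z_i}$ and $W$ give a free step. ∎

### 4.4 Finding a ring

**Lemma 4.4.** *There are an odd $n\le L$, clients $j_t$ of radius at most $1+\xi$, and facilities $u_t\in F_{j_t}\cap F_{j_{t+1}}$, indexed by $t\in\mathbb Z_n$, such that:*

1. *$r_{j_1}=1$;*
2. *the side vectors of the closed polygon $j_1u_1j_2u_2\cdots j_nu_n$ have length $1+o(1)$, and consecutive ones differ by $o(1)$;*
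3. *$|j_a-j_b|>2.4$ whenever $a,b$ are distinct and not cyclically consecutive.*

*Proof.* Start with a client $j_1$ of radius $1$ and any $u_0\in F_{j_1}$. For $t<L$, let $j_{t+1}$ be a victim of $(j_t,u_{t-1})$, and pick $u_t\in F_{j_t}\cap F_{j_{t+1}}$. By Claim 4.2, all radii are at most $1+\xi$. Moreover, consecutive sides of the path $u_0j_1u_1j_2\cdots$ differ by $o(1)$, and
$$u_{t-1}+3(j_t-u_{t-1})=j_{t+1}+o(1).\tag{2}$$

*The path returns.* Suppose $j_1,j_3,\dots,j_{L-1}$ had disjoint supports. The set $W=\{u_0,u_2,\dots,u_{L-2}\}\cup\{u_{L-1}\}$ has size at most $(1+\varepsilon_1)L/2$. It is within $1+\xi$ of each of $j_2,j_4,\dots,j_L$. By (2), this contradicts Claim 4.3. So there is a smallest $n\le L$ such that $j_n$ meets $F_{j_s}$ for some $s<n$ with $s\equiv n\pmod2$.

Next we show that
$$|j_b-u_a|\ge3-o(1)\qquad\text{for }0\le a<b\le n,\ \ a\equiv b\pmod 2.\tag{3}$$
By minimality of $n$, the clients $j_{a+1},j_{a+3},\dots,j_{b-1}$ have disjoint supports. Apply Claim 4.3 to them with $W=\{u_a,u_{a+2},\dots,u_{b-2}\}$. The points $j_{a+2},j_{a+4},\dots,j_{b-2}$ are within $1+\xi$ of $W$. So, by (2), $j_b$ must be at distance at least $3-o(1)$ from $W$.

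*The path closes smoothly.* Take any $s$ as above. Let $v\in F_{j_n}\cap F_{j_s}$ and $e=u_s-j_s$. By (3), Lemma 2.1 applies to the path $j_n,v,j_s,u_s$. It gives $v=j_s-e+o(1)$ and $j_n=j_s-2e+o(1)$.

If $s\ge2$, then $j_n=j_{s-1}+o(1)$. Thus $|j_n-u_{s-2}|\le1+o(1)$, contradicting (3). Hence $s=1$, $n$ is odd, and $v=u_0+o(1)$.

Now (3) gives $|j_{n-1}-v|\ge3-o(1)$, so Lemma 2.1 also applies to $j_{n-1},u_{n-1},j_n,v$. Redefine $u_0=u_n=v$. Properties 1 and 2 follow, and (2) now holds cyclically.

*Separation.* We first check that non-consecutive ring clients $j_a,j_b$, with $1\le a<b\le n$, have disjoint supports. If $b-a$ is even, this follows from the minimality of $n$ and from $s=1$. If $b-a$ is odd, (3) puts $j_b$ at distance at least $3-o(1)$ from both $u_{a-1}$ and $u_{a+1}$. Lemma 2.2, with origin $j_a$, then gives $|j_a-j_b|^2\ge6-o(1)$.

Finally, suppose two non-consecutive ring clients are within $2.4$ of each other. Since $n$ is odd, one of the two arcs between them has odd length at least $3$. Say it runs from $a$ to $b$. Apply Claim 4.3 to $j_a,j_{a+2},\dots,j_{b-1}$ with $W=\{u_{a-1},u_{a+1},\dots,u_{b-2}\}$. As before, it gives $d(j_b,W)\ge3-o(1)$. But Lemma 2.2 gives $d(j_b,W)\le\sqrt{2.4^2+3}+o(1)<2.97$. ∎

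Write $n=2m+1$. The side vectors sum to zero, so property 2 forces $n\to\infty$ as $p\to\infty$.

## 5 Analysis of the cost of breaking a ring

### 5.1 Clients near the ring

Define the pairwise disjoint classes
$$N_t=\{z\in R:\ |z-j_t|\le0.05,\ r_z\le1.05\}.$$
By property 3, clients in distinct non-consecutive classes have disjoint supports.

We say that $W$ *guards* position $t$ if it contains points within $o(1)$ of both members of one of the pairs
$$\{u_{t-1},u_t\},\qquad\{u_{t-1},u_{t+1}\},\qquad\{u_{t-2},u_t\}.$$
In that case $W$ cheaply serves every client $j$ that meets $F(N_t)$. Indeed, $|j-j_t|\le r_j+1.1\le2.1r_j$, so Lemma 2.2 gives $d(j,W)\le(\sqrt{2.1^2+3}+o(1))r_j<2.8r_j$.

**Claim 5.1.** *We have $n<1/\varepsilon_1$. Moreover, $y(F_z\cap F_{z'})>\varepsilon_1$ for all $z\in N_t$ and $z'\in N_{t+1}$.*

*Proof.* The set $W=\{u_0,u_2,\dots,u_{n-1}\}$ has size $m+1$ and guards every position. As there is no free step, $m+1>(1+\varepsilon_1)y(U)$ for every $U\subseteq\bigcup_tF(N_t)$.

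Each facility lies in at most two of the sets $F_{j_t}$. So their union has opening at least $n/2$, which gives the first assertion. For the second, take $U=F_z\cup F_{z'}\cup F_{j_{t+3}}\cup F_{j_{t+5}}\cup\dots\cup F_{j_{t-2}}$. Its opening is $m+1-y(F_z\cap F_{z'})$. ∎

**Claim 5.2.** *If $z\in N_t$ has radius at most $1+\xi$, then $z=j_t+o(1)$. If $z'\in N_{t+1}$ also has radius at most $1+\xi$, then every facility in $F_z\cap F_{z'}$ equals $u_t+o(1)$.*

*Proof.* By Claim 5.1, $z$ is within $2+o(1)$ of both $j_{t-1}$ and $j_{t+1}$. These points are $4-o(1)$ apart, so $z$ is within $o(1)$ of their midpoint. Similarly, a common facility is within $1+o(1)$ of both $j_t$ and $j_{t+1}$, which are $2-o(1)$ apart. ∎

For $z\in N_t$, define its backward and forward costs
$$b(z)=\sum_{i\in F_z\cap F(N_{t-1})}y_i|i-z|^p,\qquad f(z)=\sum_{i\in F_z\cap F(N_{t+1})}y_i|i-z|^p.$$
Both are positive by Claim 5.1. The two sums range over disjoint sets, so
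$$\sqrt{b(z)f(z)}\le\tfrac12\,\mathrm{cost}(z).\tag{4}$$

### 5.2 Sweeping the ring

Set $z_1=j_1$ and $w_0=u_0$. For $t=2,\dots,n+3$, do the following.

1. Let $z_t$ be the victim $z$ of $(z_{t-1},w_{t-2})$ that maximizes $|z-w_{t-2}|^p\big/\big(b(z)^{2/3}f(z)^{1/3}\big)$. Call the maximum $h_t$.
2. Let $w_{t-1}$ be the facility $w\in F_{z_{t-1}}\cap F_{z_t}$ that minimizes $|w-z_{t-1}|\cdot|w-z_t|^2$. Put $a_{t-1}=y(F_{z_{t-1}}\cap F_{z_t})$.

We check by induction that all victims in step 1 lie in $N_t$, so the rule is well defined. Suppose $z_{t-1}=j_{t-1}+o(1)$ and $w_{t-2}=u_{t-2}+o(1)$. By Claim 4.2 and (2), every victim has radius at most $(1+\delta)^{t-1}\le1+\xi$ and lies in $N_t$. Claim 5.2 then locates $z_t$ and $w_{t-1}$. Its error bounds do not depend on earlier steps, so errors do not accumulate.

**Lemma 5.3.**
$$\Big(\prod_{t=3}^{n+2}a_{t-2}h_t\Big)^{1/n}\le(1+o(1))\,3^p\exp\Big(-(1-o(1))\frac{\pi^2p}{3n^2}\Big).$$

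*Proof.* Write
$$A_t=|z_t-w_{t-1}|,\qquad B_t=|w_t-z_t|,\qquad e_t=\frac{z_t-w_{t-1}}{A_t},\qquad\rho_t=r_{z_t}.$$
The path $w_{t-2},z_{t-1},w_{t-1},z_t$ has side lengths $A_{t-1},B_{t-1},A_t$. Its first and last directions are $e_{t-1}$ and $e_t$.

*Bounding one step.* The three lengths are at most $\rho_{t-1},\rho_{t-1},\rho_t$ respectively, and their sum exceeds $(3-\delta)\rho_t$. So each is within
$$s_t:=2(\rho_{t-1}-\rho_t)+\delta\rho_t>0$$
of its upper bound, and they differ pairwise by $O(s_t+\delta)$. Lemma 2.1 gives
$$|z_t-w_{t-2}|^p\le3^p(A_{t-1}B_{t-1}A_t)^{p/3}\,E_t,$$
where
$$E_t=\exp\Big(O\big(p(s_t+\delta)^2\big)-(1-o(1))\frac p{12}|e_t-e_{t-1}|^2\Big).$$

By the choice of $w_{t-1}$ and Hölder's inequality,
$$a_{t-1}(B_{t-1}A_t^2)^{p/3}\le\sum_{i\in F_{z_{t-1}}\cap F_{z_t}}y_i|i-z_{t-1}|^{p/3}|i-z_t|^{2p/3}\le f(z_{t-1})^{1/3}b(z_t)^{2/3}.$$
Define the potential $\Phi_t=a_{t-1}\big(A_t^p f(z_t)\big)^{1/3}$. The two bounds combine to
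$$a_{t-2}h_t\le3^pE_t\,\frac{\Phi_{t-1}}{\Phi_t}.\tag{5}$$
We multiply (5) over $t=3,\dots,n+2$ and bound the resulting terms.

*The curvature term.* We have $e_t=\frac12(j_t-j_{t-1})+o(1)$. So the average of $e_3,\dots,e_{n+2}$ is $o(1)$, consecutive ones differ by $o(1)$, and $e_{n+2}=e_2+o(1)$. Lemma 2.3 yields $\sum_t|e_t-e_{t-1}|\ge2\pi-o(1)$. By Cauchy–Schwarz,
$$\sum_t|e_t-e_{t-1}|^2\ge\frac{4\pi^2-o(1)}n.$$

*The length term.* Since $\rho_2\le1+\delta$ and $\rho_{n+2}\ge1$, telescoping gives $\sum_t(s_t+\delta)=O(n\delta)$. All summands are positive, so $\sum_t(s_t+\delta)^2=O(n^2\delta^2)$.

*The potential.* Clearly $\Phi_2\le(1+\delta)^p$. Let $t=n+2$ and $i\in F_{z_t}\cap F_{z_{t+1}}$. Since $z_{t+1}$ is a victim of $(z_t,w_{t-1})$,
$$A_t+|i-z_t|\ge|z_{t+1}-w_{t-1}|-\rho_{t+1}\ge2-\delta.$$
Both summands are at most $1+O(n\delta)$, so their product is at least $1-O(\delta+n^2\delta^2)$. Hence $A_t^pf(z_t)\ge a_t\exp(-O(p\delta+pn^2\delta^2))$. Claim 5.1 gives $a_{t-1},a_t\ge1/p\ge e^{-p\delta}$. Therefore
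$$\Phi_2/\Phi_{n+2}\le\exp\big(O(p\delta+pn^2\delta^2)\big).$$

*Combining the terms.* The left side of the lemma is at most
$$3^p\exp\Big(-(1-o(1))\frac{\pi^2p}{3n^2}+O\Big(\frac{p\delta}n+pn\delta^2\Big)\Big).$$
Since $n=O(1/\varepsilon)$, the error term is
$$O\Big(\frac p{n^3}+\frac{\ln p}n+\frac{\ln^2p}{\varepsilon p}\Big).$$
This is $o(1+p/n^2)$, because $n\to\infty$, $\ \frac{\ln p}{n}\le\frac{\ln p}{\sqrt p}\big(1+\frac p{n^2}\big)$, and $\varepsilon p\ge\ln^3p$. ∎

### 5.3 Choosing where to break

We now finish the proof of Lemma 4.1. The indices $t=3,\dots,n+2$ cover each position once. For position $t$, write $w^+=w_{t-2}$, $a_t^+=a_{t-2}$ and $h_t^+=h_t$.

Run the same sweep from $j_1$ in the opposite direction, with $b$ and $f$ exchanged. For position $t$ it gives a facility $w^-=u_{t+1}+o(1)$ and numbers $a_t^-,h_t^-$. These also satisfy Lemma 5.3.

Put $g_t=\sqrt{a_t^+h_t^+a_t^-h_t^-}$, and choose the $t$ that minimizes $g_t\,\mathrm{cost}(N_t)$. By the AM–GM inequality, Lemma 5.3 and Claim 5.1,
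$$\tfrac12\,g_t\,\mathrm{cost}(N_t)\le\frac1{2n}\Big(\prod_sg_s\Big)^{1/n}\sum_s\mathrm{cost}(N_s)\le\Gamma\sum_s\mathrm{cost}(N_s).\tag{6}$$

By symmetry, assume $a_t^+\le a_t^-$. Define
$$U=F_{j_{t+1}}\cup F_{j_{t+3}}\cup\dots\cup F_{j_{t-4}}\cup F_{z_{t-2}}\cup F_{z_{t-1}},$$
$$W'=\{w^-,u_{t+3},u_{t+5},\dots,u_{t-4},w^+\},\qquad W=W'\cup\{u_t\}.$$
Let $D$ consist of the clients that meet $U$, together with all the classes $N_s$.

We have $|W|=m+1$ and $y(U)=m+1-a_t^+$. So $q=a_t^+\le\sqrt{a_t^+a_t^-}$. The set $W$ guards every position, so it serves all of $D$ cheaply.

**Claim 5.4.** *If $W'$ does not serve $j\in D$ cheaply, then $j\in N_t$.*

*Proof.* The set $W'$ guards every position other than $t-1,t,t+1$. It is also within $1.1$ of every client in $N_{t\pm1}$. So either $j\in N_t$, or $j$ meets $F_{z_{t-1}}$, or $j$ meets $F_{j_{t+1}}$.

In the second case $j$ is a victim of $(z_{t-1},w^+)$, so it lies in $N_t$. In the third case $(3-\delta)r_j<|j-w^-|\le r_j+2+o(1)$, so $r_j=1+o(1)$. Lemma 2.1 then gives $j=w^-+3(j_{t+1}-w^-)+o(1)=j_t+o(1)$. ∎

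By Claim 5.1, such a client $j$ meets the support of every client in $N_{t-1}\cup N_{t+1}$. It is therefore one of the victims considered at position $t$ in both sweeps. Using (4),
$$d^p(j,W')\le\sqrt{|j-w^+|^p\,|j-w^-|^p}\le\sqrt{h_t^+h_t^-}\sqrt{b(j)f(j)}\le\tfrac12\sqrt{h_t^+h_t^-}\,\mathrm{cost}(j).$$
Thus $qH\le\frac12g_t\,\mathrm{cost}(N_t)$, and (6) gives outcome (ii). This proves Lemma 4.1. ∎

### 5.4 Wrapping up

*Proof of Theorem 1.3.* The sets $D$ of different rounds partition $C$. The sets $U$ are disjoint, because every client that meets $U$ is removed. Let $Q$ be the sum of $q$ over the rounds of type (ii). Summing over all rounds,
$$\sum|W|-Q\le(1+\varepsilon_1)\,y(F)\le(1+\varepsilon)k.$$

Open $W'$ in the $\lfloor Q\rfloor$ rounds of type (ii) with the smallest $H$, and open $W$ in all other rounds. This uses at most $\lceil(1+\varepsilon)k\rceil$ facilities.

Every $q$ lies in $[0,1]$, so the chosen values of $H$ sum to at most $\sum qH\le\Gamma\cdot\mathrm{cost}(C)$. All clients not counted in these values are served cheaply, and (1) bounds their cost. ∎

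*Proof of the upper bounds in Theorem 1.1.* The maximum of $\frac x2e^{-\pi^2px^2/3}$ over $x>0$ is $\kappa/\sqrt p$, which gives (a). For (b), the restriction on $n$ gives $\Gamma\le3^p\exp(-(1-o(1))\pi^2\varepsilon^2p/3)$. In both cases the term $3^pe^{-4\varepsilon^2p}/p$ is negligible. ∎

## A Going beyond the standard LP

### A.1 Proof of Theorem 1.5(a)

Guess a bound $B$ between the optimum and $\frac54$ times the optimum. Run the ellipsoid method on the LP solutions of cost at most $B$, using the following procedure.

Given $(x,y)$, let $r_j=(4\,\mathrm{cost}(j)/\varepsilon)^{1/p}$, and let $K_j$ be the set of facilities within $r_j$ of $j$. Scan the clients by nondecreasing radius. Add $j$ to a set $S$ unless some member of $S$ is within $\sqrt3\,r_j$ of it.

No facility lies in three of the sets $K_j$ with $j\in S$. Otherwise two of the three clients would subtend an angle of at most $120^\circ$ at that facility. Their distance would then be at most $\sqrt3$ times the larger radius.

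Finding a smallest set $W$ that hits all these sets is therefore an edge cover problem, solvable in polynomial time. Also $|W|\ge|S|/2$. By minimality of $W$, every integral solution satisfies
$$k+\sum_{j\in S}\sum_{i\notin K_j}x_{ij}\ge|W|.$$

If $(x,y)$ violates this inequality, we return it as a cut. Otherwise, Markov's inequality gives $|W|\le k+\frac\varepsilon4|S|\le k+\frac\varepsilon2|W|$, so $|W|\le(1+\varepsilon)k$. Every client $j$ is within $(1+\sqrt3)r_j$ of $W$, so the cost is at most $\frac4\varepsilon(1+\sqrt3)^pB$.

No cut removes the optimal integral solution. Hence the method finds such a $W$ in polynomial time. ∎

### A.2 Proof of Theorem 1.5(b)

For some constant $c>0$, it is NP-hard to distinguish cubic graphs with a vertex cover of a given size $k_0$ from those that need $(1+c)k_0$ vertices. This follows from [13] and the PCP theorem. Inserting two vertices into an edge raises the cover number by exactly one.

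Insert two vertices into every edge of the cubic graph to get a graph $G$. Colour its edges properly with three colours: first the edges at the original vertices, then the middle edges. Insert four more vertices into every edge of $G$ to get a graph $G'$.

For some absolute $\varepsilon_0>0$, it remains NP-hard to distinguish cover number at most $k$ from cover number at least $(1+2\varepsilon_0)k$ in $G'$. We may assume $|E(G')|\le3k$, since degrees are at most $3$.

**The embedding.** Let $t_1,t_2,t_3$ be coplanar unit vectors at mutual angles of $120^\circ$. In the orthogonal complement of their plane, place the vertices of $G$ as a regular simplex of side $1+\sqrt2$. For an edge $vw$ of colour $i$, let $e$ be the unit vector from $v$ to $w$. Draw its path in $G'$ with the five unit steps
$$t_i,\quad\frac{t_i+e}{\sqrt2},\quad e,\quad\frac{e-t_i}{\sqrt2},\quad-t_i.$$
These are five consecutive sides of a regular octagon. Two non-adjacent vertices of $G'$ fall into one of three cases.

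- They lie on the same path. Their squared distance is at least $2+\sqrt2$.
- They are interior to paths of different colours. The plane of the $t_i$ alone contributes at least $3$ to their squared distance.
- Otherwise, they project to disjoint faces of the simplex with at most two vertices each. Their squared distance is at least $(1+\sqrt2)^2/2>2$.

Vertices with a common neighbour fall into one of the first two cases.

**The instance.** Put facilities at the vertices of $G'$ and clients at the midpoints of its edges. The client of an edge $uv$ is at distance $\frac12$ from $u$ and $v$. For any other facility $w$, the cases above give $|w-u|^2+|w-v|^2\ge4$. So the squared distance from the client to $w$ is
$$\tfrac12\big(|w-u|^2+|w-v|^2\big)-\tfrac14\ge\tfrac74.$$

A vertex cover of size $k$ has cost $2^{-p}|E(G')|$. If the cover number is at least $(1+2\varepsilon_0)k$, then any $(1+\varepsilon_0)k$ facilities leave at least $\varepsilon_0k\ge\frac{\varepsilon_0}3|E(G')|$ edges uncovered. The two costs differ by a factor of at least $1+\frac{\varepsilon_0}3(7^{p/2}-1)$. Rounding the coordinates to sufficiently close rationals preserves the stated ratio. ∎
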